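# How Many Decomposable Problems Does Contrastive Learning Need? An Oracle-Complexity Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2022) showed that the contrastive loss with infinitely many negatives becomes decomposable once each of the $n$ samples carries an auxiliary variable. We ask how far such a reduction can go. An algorithm is given an exact global minimizer of decomposable losses over an unknown encoder class. We count the calls it needs, in the worst case, to reach excess contrastive loss $\theta/\beta$, where $\beta$ is the temperature and $\theta\in(0,1)$ is fixed.

When $1/\beta$ and the dimension grow faster than $\log n$, the answer for losses on single triplets is $\exp(n(\theta-1-\log\theta+o(1)))$. The loss of Chen et al. attains this exponent. In dimension at least $n$, we also find the exact exponent when each sub-loss sees the scores of one anchor against $B$ negatives. It stays positive until $B$ is exponential in $1/\beta$.

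Sub-losses that couple several anchors behave differently. At every temperature, $O(1/\theta)$ calls with batch size $O(\theta^{-2}\log n)$ suffice. When $1/\beta\gg\log^2 n$ and the dimension is $\gg\log n$, the number of calls jumps from superpolynomial to constant at batch size $\log n/I(\theta)$, for an explicit function $I$.

## 1 Introduction

The contrastive loss takes the logarithm of an average over all negatives, so its minibatch gradients are biased. Decomposable Contrastive Learning (DeCL), proposed by Chen et al. [1], removes this logarithm with one auxiliary variable $u_i$ per anchor. For fixed $u$, the loss is a sum over triplets and can be trained without bias. An expectation-maximization (EM) loop then updates $u$.

This reformulation is exact: for a suitable $u$, every minimizer of the decomposable loss minimizes the contrastive loss. However, that $u$ depends on the unknown optimum, and [1] does not bound the cost of finding it. Its authors name better estimation of the auxiliary variables as the main room for improvement.

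We study the limits of such improvements by making the decomposable step free. One call to an oracle returns an exact global minimizer of any decomposable loss. The algorithm may use any rule for the auxiliary variables, any number of restarts, or a different augmentation. Our contributions are the following.

- **An exact exponent for DeCL.** If $1/\beta$ and the dimension $k$ are $\omega(\log n)$, then $\exp(n(\theta-1-\log\theta+o(1)))$ calls are necessary and sufficient with single-triplet losses. No such loss improves on the exponent of the DeCL loss.
- **An exact trade-off with the number of negatives.** If also $k\ge n$, we determine the exponent for all losses built from the scores of one anchor at a time. These include InfoNCE and its mixtures with the DeCL loss.
- **A sharp logarithmic threshold.** Coupling the anchors of a batch reduces the required batch size to $O(\log n)$. For $1/\beta=\omega(\log^2 n)$ and $k=\omega(\log n)$, we prove a matching lower bound, including the constant, against arbitrary functions of the embeddings in a batch.

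## 2 Reducing Contrastive Learning to Decomposable Problems

### 2.1 Setup & the Oracle Model

There are $n\ge2$ anchors $x_i$, each with a positive $x_i^+$. To draw a negative $y$ for anchor $i$, choose a source $j\neq i$ uniformly. Then $y$ is $x_j$ with probability $1/2$, and otherwise a random augmentation of $x_j$.

An encoder $f$ maps inputs to unit vectors in $\mathbb R^k$. Write $a=1/\beta$ and define
$$s(x,y)=e^{a f(x)\cdot f(y)},\qquad s_{i+}=s(x_i,x_i^+),\qquad Z_i=\mathbb E_y\, s(x_i,y).$$
The contrastive loss with infinitely many negatives is
$$L(f)=\frac1n\sum_{i}\big(\log Z_i-\log s_{i+}\big).\tag{1}$$
Up to scaling, the DeCL loss [1, Eq. (3)] is
$$\frac1n\sum_i\big(u_iZ_i-\log s_{i+}\big).\tag{2}$$

**Decomposable losses.** A loss is *$B$-decomposable* if it has the form
$$\ell(f)=\sum_{\mathbf i\in[n]^B}\mathbb E\,\psi_{\mathbf i}\Big(\big(f(x_{i_r}),f(x_{i_r}^+),j_r,f(y_r)\big)_{r\le B}\Big).$$
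Here the $y_r$ are independent negatives for the anchors $i_r$, with sources $j_r$. The functions $\psi_{\mathbf i}$ are bounded, measurable and otherwise arbitrary, so they can encode any auxiliary variables attached to samples or tuples. The case $B=1$ is decomposability over triplets, as in [1].

A loss is *single-anchor* if it has the special form
$$\sum_i\mathbb E\,\psi_i\big(s_{i+},s(x_i,y_1),\dots,s(x_i,y_B)\big).$$
Examples are (2), InfoNCE, and the mixed loss in Algorithm 1 of [1] with $u$ fixed and independent negatives.

**The oracle.** An algorithm knows the data but not the encoder class $\mathcal F$. In one call it submits a loss and receives a global minimizer over $\mathcal F$, with ties broken arbitrarily. All minima are assumed to be attained. The algorithm may be adaptive and randomized, and it can evaluate $L$ exactly on the encoders it receives. It must output one of them, $\hat f$, such that
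$$L(\hat f)\le\min_{\mathcal F}L+\theta/\beta\quad\text{with probability at least }2/3.$$

Let $T_B(\theta)$ be the least number of $B$-decomposable calls that achieves this for all data and classes. Define $T_B^{\rm one}(\theta)\ge T_B(\theta)$ in the same way for single-anchor calls.

The range of interest is $\theta<1$. By Lemma 5 below, ignoring the negatives already achieves $\theta=1+o(1)$ as $n\to\infty$ and $\beta\to0$. In asymptotic statements, $\beta$, $k$ and $B$ may depend on $n$.

### 2.2 One Anchor per Sub-Loss

Define
$$R(\theta,b)=\max_{\sigma\ge0}\Big[\log\frac{1+\sigma}{1+2b\sigma}-\sigma\theta\Big].$$
Then $R(\theta,0)=\theta-1-\log\theta$, and $R(\theta,b)>0$ exactly when $\theta<1-2b$.

**Theorem 1.** *Fix $\theta\in(0,1)$, and let $n\to\infty$ with $\beta\log n\to0$.*

*(i) If $k/\log n\to\infty$, then $\frac1n\log T_1(\theta)\to\theta-1-\log\theta$. Non-adaptive calls of the form (2) attain this exponent.*

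*(ii) If $k\ge n$ and $\beta\log B\to b\in[0,1/2]$, then $\frac1n\log T^{\rm one}_B(\theta)\to R(\theta,b)$.*

Under the assumptions of (i), EM for (2) needs exponentially many exact maximization steps in the worst case, however $u$ is chosen. Under those of (ii), adding an InfoNCE term with $e^{o(1/\beta)}$ negatives does not change the exponent.

### 2.3 Several Anchors per Sub-Loss

#### 2.3.1 The Overall Algorithm

A product of $B$ normalizers is the expectation of a product of $B$ independent scores, so it is $B$-decomposable. One can therefore attach an auxiliary variable to a block of anchors. Under the optimal encoder, random blocks have nearly the same average of $\log Z_i$, so all blocks can share one value.

> **Algorithm 1** (for $B\le n$)
> 1. Arrange the anchors in a uniformly random cyclic order. Let $S_1,\dots,S_n$ be the blocks of $B$ consecutive anchors.
> 2. For each $v$ in a grid, set $v_1=\dots=v_n=v$ and submit
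> $$\frac1{nB}\sum_{r=1}^n\Big[e^{-aBv_r}\prod_{i\in S_r}Z_i+aBv_r-1\Big]-\frac1n\sum_i\log s_{i+}.\tag{3}$$
> 3. Output the returned encoder with the smallest $L$.

**Theorem 2.** *For all $n$, $k$, $\beta$ and $\theta\in(0,1]$, if $B\ge8\theta^{-2}\log(3n)$, then $T_B(\theta)\le4/\theta+1$.*

Thus excess loss $\varepsilon\le1/\beta$ is reached with batch size $O(\log n/(\varepsilon\beta)^2)$ and $O(1/(\varepsilon\beta))$ calls.

#### 2.3.2 The Batch-Size Threshold

Let $\mathrm{kl}$ be the relative entropy between Bernoulli laws, and put
$$I(\theta)=\inf_{0<\mu<1-\theta}\mathrm{kl}(\mu+\theta\,\|\,\mu).$$
This function is convex, hence continuous on $(0,1)$, and $I(\theta)\ge2\theta^2$.

**Theorem 3.** *Fix $\theta\in(0,1)$ and $\gamma>0$. Let $B=\lceil\gamma\log n\rceil$, and let $n\to\infty$ with $k/\log n\to\infty$ and $\beta\log^2n\to0$.*

*(i) If $\gamma I(\theta)>1$, then $T_B(\theta)=O(1)$.*

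*(ii) If $\gamma I(\theta)<1$, then for each $\alpha\in(0,1-\gamma I(\theta))$ there is $c>0$ such that, for large $n$,*
$$\min\Big\{n^\alpha,\frac{c}{\beta\log n}\Big\}\le\log T_B(\theta)\le n^{1-\gamma I(\theta)+o(1)}.$$
*In particular, $T_B(\theta)$ is superpolynomial in $n$. If also $\beta\le1/n$, then $\log T_B(\theta)=n^{1-\gamma I(\theta)+o(1)}$.*

**On the assumptions.** The lower bounds for general decomposable losses require $k$ or $1/\beta$ to grow with $n$.

**Proposition 4.** *For fixed $k$, $\beta$ and $\theta$, $\limsup_{n\to\infty}T_1(\theta)<\infty$.*

All proofs are in the appendices.

## 3 Related Work

**Global contrastive losses.** Like DeCL, SogCLR [2] keeps one normalizer estimate per sample, and its guarantees concern approximate stationarity. AmorLIP [3] and NeuCLIP [4] predict the normalizer from the embedding, an idea that Proposition 4 uses. Li et al. [5] study consistency and generalization rather than optimization.

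**Large batches.** Wang and Isola [6] showed that the normalized minibatch loss converges to the infinite-negative loss. Whiteley [7] bounds the gap by $(e^{2/\beta}-1)^2/(8B)$ when the positive is left out of the denominator. This gives a one-call reduction whose batch size is exponential in $1/\beta$. Theorem 2 makes both the batch size and the number of calls polynomial in $1/\beta$ and $\log n$. Theorem 1(ii) shows that single-anchor losses cannot do so.

**Reductions to weighted losses.** Several non-decomposable classification metrics reduce efficiently to cost-sensitive learning [8, 9]. Concave objectives of low rank can be minimized through a grid of linear problems [10]. Applied to (1), a grid takes $O(1/\theta)^n$ calls. We know of no earlier lower bound or exact exponent for the contrastive reduction.

**Techniques.** Hiding an optimum from an oracle is classical [11], as is random coding for covering problems [12]. Polynomial approximation of logarithmic functions is familiar from entropy estimation [13]. Lemma 7 uses the Ahlfors function of a real set, due to Pommerenke [14].

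Theorem 3 has a Boolean analogue. Polynomial-size depth-three circuits compute approximate majority with logarithmic bottom fan-in (Ajtai [15]), and they need this fan-in (Viola [16]). Our random blocks and greedy exposure follow those ideas. One counting step follows Razborov's proof of the switching lemma [17]. The additional work here is to handle real polynomials with arbitrary signs and to match the constant.

## 4 Conclusion

At low temperature and in high dimension, the DeCL loss has the best oracle exponent among triplet losses, yet it needs exponentially many calls. The resource that removes this cost is the number of anchors that one sub-loss couples. Logarithmically many suffice and, in the regime of Theorem 3, are necessary.

**Limitations.** The lower bounds concern worst-case classes accessed only through the oracle. They do not predict the behavior of a particular network, and they contradict no theorem of [1]. The loss (3) can have very large sampling variance, so Theorem 2 is not a guarantee for stochastic gradient descent. Below the threshold, we determine the exponent of $\log T_B$ only at very low temperature, such as $\beta\le1/n$. We do not know whether $\log^2n$ can be replaced by $\log n$ in Theorem 3.

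## References

[1] C. Chen, J. Zhang, Y. Xu, L. Chen, J. Duan, Y. Chen, S. D. Tran, B. Zeng, T. Chilimbi. Why do we need large batchsizes in contrastive learning? A gradient-bias perspective. NeurIPS, 2022.

[2] Z. Yuan et al. Provable stochastic optimization for global contrastive learning: Small batch does not harm performance. ICML, 2022.

[3] H. Sun et al. AmorLIP: Efficient language-image pretraining via amortization. 2025.

[4] X. Wei, C.-J. Lin, T. Yang. NeuCLIP: Efficient large-scale CLIP training with neural normalizer optimization. 2025.

[5] Y. Li, X. Wei, T. Yang, Y. Ying. Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116, 2026.

[6] T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.

[7] N. Whiteley. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.

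[8] S. Puthiya Parambath, N. Usunier, Y. Grandvalet. Optimizing F-measures by cost-sensitive classification. NeurIPS, 2014.

[9] H. Narasimhan, H. Ramaswamy, A. Saha, S. Agarwal. Consistent multiclass algorithms for complex performance measures. ICML, 2015.

[10] V. Goyal, R. Ravi. An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. Oper. Res. Lett., 2013.

[11] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.

[13] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.

[14] Ch. Pommerenke. Über die analytische Kapazität. Arch. Math., 1960.

[15] M. Ajtai. $\Sigma^1_1$-formulae on finite structures. Ann. Pure Appl. Logic, 1983.

[16] E. Viola. On approximate majority and probabilistic time. Comput. Complexity, 2009.

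[17] A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. *Feasible Mathematics II*, 1995.

[18] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

[19] Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. Math. USSR Izv., 1973.

## A Common Tools

### A.1 Majorants

Let $f^*$ minimize $L$, and put $t_i^*=\beta\log Z_i(f^*)\in[-1,1]$ and $t_i^+=\max(t^*_i,0)$. A bar denotes an average over the index. If $\ell\ge L$ and $\hat f$ minimizes $\ell$, then
$$L(\hat f)-L(f^*)\le\ell(f^*)-L(f^*).\tag{4}$$

**Lemma 5.** *For any encoder in place of $f^*$, we have $\bar t^+-\bar t^*\le\Delta:=2\beta+(2+\log n)/n$.*

*Proof.* Sort the normalizers as $Z_{(1)}\le\dots\le Z_{(n)}$. Any $m\ge2$ unit vectors have mean pairwise inner product at least $-1/(m-1)$. Apply this to the first $m$ anchors, keep only the unaugmented negatives among them, and use Jensen's inequality:
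$$Z_{(m)}\ge\frac1m\sum_{i\le m}Z_{(i)}\ge\frac{m-1}{2(n-1)}e^{-a/(m-1)}.$$
Also $Z_{(1)}\ge e^{-a}$. Therefore
$$\sum_i(-\log Z_i)_+\le a+\sum_{r=1}^{n-1}\Big(\log\frac{2(n-1)}r+\frac ar\Big)\le2n+a(2+\log n).\qquad\square$$

### A.2 The Hard Encoders

Choose unit vectors $e_1,\dots,e_n\in\mathbb R^k$ with $|e_i\cdot e_j|\le\omega$ for $i\ne j$. If $k\ge n$, take them orthonormal and set $\omega=0$. Otherwise, random sign vectors and a union bound give $\omega=2\sqrt{(\log n)/k}$.

Let an augmentation of $x_j$ be a pair $(j,\zeta)$ with $\zeta$ uniform on $[0,1]$. For $z\in[1,e^a]^n$, with indices modulo $n$, define
$$f_z(x_i)=f_z(x_i^+)=e_i,\qquad f_z(i+1,\zeta)=\begin{cases}e_i,&\zeta\le z_ie^{-a},\\ e_{i+1},&\text{otherwise.}\end{cases}$$
So $z_ie^{-a}$ is the probability that a view of sample $i+1$ is mistaken for sample $i$.

We have $s_{i+}=e^a$ and $z_i/(2n)\le Z_i\le2z_ie^{a\omega}$. With $\operatorname{lev}(z)=\frac\beta n\sum_i\log z_i$, it follows that
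$$|\beta L(f_z)+1-\operatorname{lev}(z)|\le\delta:=\omega+\beta\log(2n).\tag{5}$$
In Theorems 1 and 3, $\delta\to0$.

The law of each pair $(j_r,f_z(y_r))$ is finitely supported and affine in $z$. Hence a $B$-decomposable loss equals a polynomial $Q(z)$ of total degree at most $B$.

In two cases $Q(z)=\sum_iq_i(z_i)$ with $\deg q_i\le B$. The first is $B=1$. The second is a single-anchor loss with $\omega=0$, because the law of the scores of anchor $i$ then depends only on $z_i$.

For $\lambda\in(0,1)$, call $z\in[1,e^a]^n$ a *decoy* if $\operatorname{lev}(z)\ge\lambda$. Say that $z$ *wins* $Q$ if $Q(z)$ is strictly smaller than the minimum of $Q$ over the decoys.

**Lemma 6.** *Let $z$ be random. Let $\mathcal G$ be an event of probability at least $1/2$ on which $z\in[1,e^a]^n$ and $\operatorname{lev}(z)<\lambda-\theta-2\delta$. If $\mathbb P(\mathcal G,\ z\text{ wins }Q)\le p$ for every allowed query $Q$, then at least $1/(3p)$ calls are needed.*

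*Proof.* Let $\mathcal F$ consist of the decoy encoders and $f_z$. Unless $z$ wins, the oracle returns the lexicographically first optimal decoy.

Fix the algorithm's coins and run it on the decoys alone. This gives at most $T$ queries that do not depend on $z$. If $z$ wins none of them, the run on $\mathcal F$ is identical and outputs a decoy. On $\mathcal G$ this is a failure, by (5). Averaging over $z$ and the coins gives $\frac23\mathbb P(\mathcal G)\le Tp$. $\square$

## B Proof of Theorem 1

We prove both parts together, taking $B=1$ and $b=0$ for part (i). The function $R$ is continuous for $\theta>0$, because its maximization can locally be restricted to a bounded range of $\sigma$.

### B.1 Lower Bound

A polynomial that is bounded over many scales must be nearly constant below those scales.

**Lemma 7.** *Let $Y>0$, and let $E\subset[Y,\infty)$ be a finite union of compact intervals with $\Lambda:=\int_Edx/x\ge2\log(5B)$. If $\deg q\le B$ and $|q|\le1$ on $E$, then $|q(z)-q(z')|\le22y/Y$ whenever $0\le z,z'\le y\le Y/2$.*

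*Proof.* On the complement of $E$ in the Riemann sphere, define
$$\Psi(z)=\exp\Big(\frac12\int_E\frac{dx}{x-z}\Big),\qquad\Phi=\frac{\Psi-1}{\Psi+1}.$$
The exponent has imaginary part in $(-\pi/2,\pi/2)$, so $|\Phi|<1$. Since $\Phi(\infty)=0$, the function $q\Phi^B$ is holomorphic at infinity. The maximum principle gives $|q\Phi^B|\le1$.

For $|z|\le Y/2$,
$$|\log\Psi(z)-\Lambda/2|\le\frac12\int_Y^\infty\frac{|z|\,dx}{x(x-|z|)}\le\frac{\log2}2.$$
Thus $|\Psi(z)|\ge5B/\sqrt2\ge2B+1$, and so $|q(z)|\le(1+1/B)^B\le e$. Schwarz's lemma now gives $|q(z)-q(0)|\le4e|z|/Y$. Since $8e<22$, the claim follows. $\square$

We may assume $R(\theta,b)>0$. Let $\sigma>0$ attain the maximum. The first-order condition gives $\theta\le1/(1+\sigma)$.

Draw $t_1,\dots,t_n$ independently from the law on $[0,1]$ with an atom $1/(1+\sigma)$ at $0$ and density $\sigma/(1+\sigma)$. Its mean $\mu=\sigma/(2+2\sigma)$ satisfies $\mu+\theta<1$. For small fixed $\eta>0$, set
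$$z_i=e^{at_i},\qquad\lambda=\mu+\theta+2\eta<1,\qquad\mathcal G=\{|\bar t-\mu|\le\eta\}.$$
For large $n$, this event meets the requirements of Lemma 6.

Fix a query $\sum_iq_i(z_i)$, and subtract constants so that each $q_i$ has minimum $0$ on $[1,e^a]$. Let $m$ be the minimum of the query over the decoys. If $m=0$, no point wins, so assume $m>0$. Define
$$E_i=\{t\in[0,1]:q_i(e^{at})\le m\},\qquad v_i=\max\{t\in[0,1]:q_i(e^{at})\le m/n^2\}.$$

**Step 1: $E_i\cap(v_i,1]$ has length at most $2b+2\eta$.** Suppose not. Then $v_i<1$, so $q_i(e^{av_i})=m/n^2$, while $q_i$ vanishes somewhere in $[1,e^{av_i}]$.

The set $E=\{e^{at}:t\in E_i,\ t\ge v_i+\eta\}$ has $\Lambda\ge a(2b+\eta)\ge2\log(5B)$ for large $n$. Apply Lemma 7 to $q_i/m$ with $y=e^{av_i}$ and $Y=e^{a(v_i+\eta)}$. It gives $n^{-2}\le22e^{-a\eta}$, which is false for large $n$ because $a/\log n\to\infty$.

**Step 2: constraints on a winner.** Suppose $z$ wins. Then $t_i\in E_i$ for every $i$.

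Move the coordinate with the largest $q_i(z_i)$ to a zero of $q_i$ in $[1,e^a]$. Replace every other $t_i$ by $\max(t_i,v_i)$. The new query value is less than $(1-1/n)m+(n-1)m/n^2<m$, so the new point is not a decoy. On $\mathcal G$, this implies
$$\sum_i(v_i-t_i)_+\le n(\lambda-\bar t)+1\le n(\theta+3\eta)+1.$$

**Step 3: the probability of winning.** Direct integration gives $\mathbb E[e^{-\sigma(v-t_i)};t_i\le v]=1/(1+\sigma)$ for every $v\in[0,1]$. Steps 1 and 2 therefore give
$$\begin{aligned}\mathbb P(\mathcal G,\ z\text{ wins})&\le e^{\sigma(n(\theta+3\eta)+1)}\prod_i\mathbb E\big[e^{-\sigma(v_i-t_i)_+};t_i\in E_i\big]\\&\le e^{\sigma(n(\theta+3\eta)+1)}\Big(\frac{1+\sigma(2b+2\eta)}{1+\sigma}\Big)^n.\end{aligned}$$
Apply Lemma 6, and let $n\to\infty$ and then $\eta\to0$. $\square$

### B.2 Upper Bound

Fix $\eta\in(0,\theta/7)$ with $1/\eta$ an integer. Put $b'=(b-3\eta)_+$ and $\theta'=\theta-5\eta$.

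**Lemma 8.** *Let $v\in[0,1]$. Let $W\subset(v,1]$ be a union of at most two intervals of total length $2b'$, with $W$ empty if $b'=0$. For large $n$, uniformly in $v$ and $W$, there is a polynomial $q$ of degree at most $B$ such that $q(z)\ge\log z$ for all $z>0$, and*
$$q(z)\le\max(av,\log z)+3\eta a\qquad\text{if }0<z\le e^{av}\text{ or }\beta\log z\in W.$$

*Proof.* Start with $q(z)=av+ze^{-av}$. This suffices if $W$ is empty. Otherwise, process the cells $[(j-1)\eta,j\eta]\subset[0,1]$ that meet $W$, in increasing order.

For the current cell, put $Y=e^{aj\eta}$ and $r=\lceil2e^{\eta a/2}\rceil$. The formula
$$d(Y\sin^2\phi)=\Big(\frac{\sin r\phi}{r\sin\phi}\Big)^2$$
defines a polynomial of degree $r-1$ with values in $[0,1]$ on $[0,Y]$. It is at most $1/4$ on $[Ye^{-\eta a},Y]$. For large $a$, it is at least $3/4$ on $[0,Ye^{-2\eta a}]$.

Let $N=\lceil8a\deg q\rceil$ and $D=\sum_{l\ge N/2}\binom Nld^l(1-d)^{N-l}$. Then $0\le D\le1$ on $[0,Y]$. By Hoeffding's inequality, $D\le e^{-N/8}$ on the first interval above, and $D\ge1-e^{-N/8}$ on the second. Replace $q$ by
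$$\tilde q=\log Y+z/Y+(q-\log Y)D^2.$$

*The update preserves $q\ge\max(0,\log z)$.* For $z\le Y$, the value $\tilde q-z/Y$ is a convex combination of $q$ and $\log Y$. For $z\ge Y$, we have $\tilde q\ge\log Y+z/Y\ge\log z$.

*The update gives the upper bound.* By induction, $0\le q\le a+1+1/\eta\le2a$ on $[0,1]$. Chebyshev's growth bound then gives $q\le2a(4e^a)^{\deg q}\le e^{2a\deg q}$ on $[0,e^a]$. Hence $qD^2\le1$ on $[Ye^{-\eta a},Y]$, and there
$$\tilde q\le\log Y+2\le\log z+\eta a+2.$$
For $z\le Ye^{-2\eta a}$, we have $\tilde q\le q+1+2ae^{-N/8}\le q+2$. For all other $z\le Y$, we have $\tilde q\le\max(q,\log z+2\eta a)+1$. There are at most $1/\eta$ updates, so the additive constants total at most $\eta a$ for large $a$.

*The degree is at most $B$.* Each update multiplies the degree by $O(ae^{\eta a/2})$. The processed cells have total length at most $2b'+4\eta=2b-2\eta$. The final degree is thus at most $O(a)^{1/\eta}e^{a(b-\eta)}\le B$. $\square$

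For $t\in[0,1]$, define the distortion $\varrho(t;v,W)$ to be $v-t$ if $t\le v$, zero if $t\in W$, and $\infty$ otherwise.

A *codeword* $(v_i,W_i)_{i\le n}$ defines the query $\frac1n\sum_i(q_i(Z_i)-\log s_{i+})$, with $q_i$ from Lemma 8. This query is single-anchor, since $Z_i^l$ is the expectation of a product of $l$ independent scores. When $b'=0$, it is (2) plus a constant. By (4) and Lemma 5, the returned encoder has excess loss at most
$$a(\bar\varrho+3\eta+\Delta),\qquad\bar\varrho=\frac1n\sum_i\varrho(t_i^+;v_i,W_i).$$
For large $n$, it therefore suffices to submit one codeword with $\bar\varrho\le\theta'+\eta$.

For $\sigma\ge0$, put
$$c_\sigma=\frac{1+2b'\sigma}{1+\sigma},\qquad p_\sigma=\frac{1-2b'}{1+2b'\sigma}.$$
Then $c_\sigma(1+\sigma p_\sigma)=1$ and $c_\sigma(1-p_\sigma)=2b'$. Draw the coordinates of a codeword independently, as follows.

- The value $v$ has an atom $c_\sigma$ at $p_\sigma$ and density $\sigma c_\sigma$ on $[0,p_\sigma]$.
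- The set $W$ is a uniformly random arc of length $2b'$ in $(p_\sigma,1]$, viewed as a circle. It is empty if $b'=0$.

For $\sigma>0$ and every $t\in[0,1]$, we have $\mathbb Ee^{-\sigma\varrho(t;v,W)}=c_\sigma$. Tilt the law by the density $e^{-\sigma\varrho}/c_\sigma$. Under the tilted law, $\varrho$ is the minimum of $(p_\sigma-t)_+$ and an exponential variable of rate $\sigma$. The tilted mean of $\bar\varrho$ is therefore
$$m(\sigma)=\frac1n\sum_i\int_0^{(p_\sigma-t_i^+)_+}e^{-\sigma y}\,dy.$$
This function is $1$-Lipschitz on $[0,\infty)$ and at most $1/\sigma$.

Let $\sigma$ be the first point of the grid $\{0,\eta,2\eta,\dots\}$ with $m(\sigma)\le\theta'$. Then $\sigma\le1/\theta'+\eta$. If $\sigma=0$, the codeword is deterministic and has $\bar\varrho=m(0)\le\theta'$.

Otherwise $m(\sigma)>\theta'-\eta$. By Chebyshev's inequality, the event $\theta'-2\eta\le\bar\varrho\le\theta'+\eta$ has tilted probability at least $1/2$ for large $n$. Its original probability is then at least
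$$\tfrac12c_\sigma^ne^{\sigma n(\theta'-2\eta)}\ge\tfrac12e^{-nR(\theta-7\eta,b')}.$$

Submit $\lceil4e^{nR(\theta-7\eta,b')}\rceil$ independent codewords for each grid point up to $1/\theta'+\eta$. The failure probability is at most $e^{-2}<1/3$. Letting $n\to\infty$ and then $\eta\to0$ completes the proof. $\square$

## C Proofs of Theorems 2 and 3

### C.1 Upper Bounds

We have $\log P\le Pe^{-y}+y-1$ for all $P>0$ and real $y$. Each anchor lies in exactly $B$ blocks, so the loss (3) is at least $L$. Suppose that each $v_r$ is at least the mean of $t_i^*$ over $S_r$. Then (4) gives
$$L(\hat f)-L(f^*)\le a(\bar v-\bar t^*).\tag{6}$$

We use Hoeffding's inequality [18, Theorems 1 and 4]. Sample $B$ numbers without replacement from a list in $[0,1]$ with mean $\mu$. The sample mean exceeds $\mu+\theta$ with probability at most $e^{-BI(\theta)}\le e^{-2B\theta^2}$.

*Proof of Theorem 2.* If $B>n$, use blocks of size $n$, whose means equal $\bar t^*$. Otherwise, rescale $[-1,1]$ to $[0,1]$. The probability that some block mean exceeds $\bar t^*+\theta/2$ is at most $ne^{-B\theta^2/8}\le1/3$.

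Run Algorithm 1 with the grid $\{1-j\theta/2:0\le j\le4/\theta\}$. This grid contains a point between $\min(1,\bar t^*+\theta/2)$ and $\bar t^*+\theta$. Apply (6) at that point. $\square$

*Upper bounds in Theorem 3.* Fix $\eta\in(0,\theta/2)$, and put $\theta'=\theta-2\eta$ and $m=\lfloor3ne^{-BI(\theta')}\rfloor$. By Markov's inequality, with probability at least $2/3$, at most $m$ blocks have a mean of $t_i^+$ above $\bar t^++\theta'$.

For each $v\in\eta\mathbb Z\cap[0,2]$ and each set of at most $m$ blocks, submit (3) with $v_r=1$ on those blocks and $v_r=v$ elsewhere. By (6) and Lemma 5, one of these calls gives excess loss at most $a(\theta'+\eta+m/n+\Delta)$. This is at most $a\theta$ for large $n$.

The number of calls is at most $(2/\eta+1)(n+1)^m$. If $\gamma I(\theta)>1$, choose $\eta$ so that $\gamma I(\theta')>1$. Then $m=0$ for large $n$, which proves (i). Letting $\eta$ be arbitrarily small gives the upper bound in (ii). $\square$

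### C.2 Two Lemmas for the Lower Bound

**Lemma 9.** *Let $P\not\equiv0$ be a real polynomial in $n$ variables of total degree at most $B$, and let $\|P\|$ be its largest coefficient in absolute value. If $U$ is uniform on $[1,2]^n$ and $\tau>0$, then*
$$\mathbb P\big(|P(U)|\le\tau\|P\|\big)\le900\,n\,\tau^{1/B}.$$

*Proof.* Let $S=\sup_{[1,2]^n}|P|$. A point $\zeta\in\mathbb C^n$ with all $|\zeta_i|=1$ can be written as $\frac32\mathbf 1+u+\mathrm iv$, with $u,v$ real, $\|u\|_\infty\le5/2$ and $\|v\|_\infty\le1$. The polynomial $p(x,y)=P(\frac32\mathbf 1+(xu+yv)/7)$ is bounded by $S$ on $[-1,1]^2$.

By Bernstein's growth bound, a polynomial of degree at most $B$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|x|+1)^B$ at any $x\in\mathbb C$. Applying this in each variable gives $|P(\zeta)|=|p(7,7\mathrm i)|\le225^BS$. Cauchy's estimate then gives $\|P\|\le225^BS$.

The Brudnyi–Ganzburg inequality [19] states that $S\le(4n/|E|)^B\sup_E|P|$ for every measurable $E\subset[1,2]^n$ of volume $|E|>0$. Take $E=\{|P|\le\tau\|P\|\}$ and rearrange. $\square$

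**Lemma 10.** *Fix $0<\mu<\nu<1$ and $\kappa>\mathrm{kl}(\nu\|\mu)$. There is $c_0>0$ such that, for all $m\le B$, all weights $w_1,\dots,w_m>0$, and independent Bernoulli$(\mu)$ variables $\xi_i$,*
$$\mathbb P\Big(\sum_iw_i\xi_i\ge\nu\sum_iw_i\Big)\ge\rho:=c_0e^{-\kappa B}/B.$$

*Proof.* By Cramér's theorem, there is $c_0>0$ with $\mathbb P(\sum_{i\le m}\xi_i\ge\nu m)\ge c_0e^{-\kappa m}$ for every $m\ge1$. On this event, averaging shows that some cyclic shift of $\xi$ satisfies the weighted inequality. All $m$ shifts have the same law, so a union bound finishes the proof. $\square$

### C.3 Lower Bound in Theorem 3

The plan is to turn the hidden point into a decoy without changing the sign of the query polynomial.

**The hidden point.** Choose $\mu\in(0,1-\theta)$ with $\gamma\,\mathrm{kl}(\mu+\theta\|\mu)<1-\alpha$. For $\eta>0$ with $1/\eta$ an integer, put
$$\lambda=\mu+\theta+3\eta,\qquad y=\lambda+2\eta,\qquad\nu=y+\eta,\qquad\kappa=\mathrm{kl}(\nu\|\mu)+\eta.$$
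Fix $\eta$ so small that $\nu<1$ and
$$1-\gamma\kappa-2\eta>\alpha.\tag{7}$$
Let $H=(1+1/\eta)/\eta$, which is an integer at least $2/\eta$. Let $g=a/((1+\eta)H)$. Define
$$K_i=H\xi_i+G_i,\qquad z_i=e^{gK_i}U_i.$$
All the variables $\xi_i,G_i,U_i$ are independent. Here $\xi_i$ is Bernoulli$(\mu)$, $U_i$ is uniform on $[1,2]$, and $\mathbb P(G_i=l)=(1-n^{-\eta})n^{-\eta l}$ for $l\ge0$. For every $l$,
$$\mathbb P(K_i=l+1)\ge n^{-\eta}\,\mathbb P(K_i=l).\tag{8}$$

Let $\mathcal G$ be the event that $\bar\xi\le\mu+\eta$ and all $G_i\le1/\eta$. Its probability tends to $1$. Once $g\ge\log2$, on $\mathcal G$ we have $0\le\beta\log z_i\le(\xi_i+\eta)/(1+\eta)$. Hence $z\in[1,e^a]^n$ and $\operatorname{lev}(z)\le\lambda-\theta-\eta$. So $\mathcal G$ meets the requirements of Lemma 6 for large $n$.

**Heights.** Fix a query and subtract its minimum over the decoys. This gives $Q(z)=\sum_wc_wz^w$, of total degree at most $B$ and nonnegative on the decoys. The point $z$ wins exactly when $Q(z)<0$, so assume $Q\not\equiv0$.

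Fix an order on the monomials with $c_w\ne0$. For $K\in\mathbb R^n$, define their heights and the maximum height by
$$h_w(K)=g^{-1}\log|c_w|+w\cdot K,\qquad M(K)=\max_wh_w(K).$$
Call coordinate $i$ *active* if some monomial has $w_i>0$ and $h_w(K)>M(K)-1$.

On $\mathcal G$, we have $M(0)\le M(K)\le M(0)+2HB$. Thus $\lceil M(K)\rceil$ lies in a fixed set $\mathcal C$ of at most $2HB+2$ integers.

With $\rho$ from Lemma 10, put
$$r=\Big\lfloor\frac{\eta n}{2B}\Big\rfloor,\qquad A=\Big\lfloor\frac{\rho r}{2\log(n+1)}\Big\rfloor,\qquad j=\Big\lfloor\frac{An^{-2\eta}}{eB}\Big\rfloor.$$
By (7), both $j/n^\alpha$ and $\rho r/n^\alpha$ tend to infinity. Also $A+rB\le\eta n$. The probabilities below are not conditioned on $\mathcal G$.

**Step 1: few coordinates are active.** Fix $m\in\mathcal C$. Let $\mathcal E$ be the set of $K\in\mathbb Z_{\ge0}^n$ with $\lceil M(K)\rceil=m$ and at least $A$ active coordinates. For $K\in\mathcal E$ and a set $S$ of $j$ active coordinates, put $K'=K+2\cdot\mathbf 1_S$.

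For every nonempty $S'\subset S$, some monomial has height above $m$ at $K+2\cdot\mathbf 1_{S'}$. Indeed, each active coordinate lies in a monomial of height above $m-2$ at $K$. Moreover, every monomial of height above $m$ at that point contains a variable of $S'$, because $M(K)\le m$.

We can therefore recover $(K,S)$ from $K'$ in $j$ rounds. In each round, take the first monomial of height above $m$, name one of its at most $B$ variables that is still shifted, and undo that shift. Thus each $K'$ arises from at most $B^j$ pairs $(K,S)$.

By (8), $\binom Ajn^{-2\eta j}\,\mathbb P(\mathcal E)\le B^j$. Hence
$$\mathbb P(\mathcal E)\le(jBn^{2\eta}/A)^j\le e^{-j}.$$

**Step 2: greedy exposure stops early.** For $J\subset[n]$, let $K^J$ equal $K$ on $J$ and $yH$ elsewhere. Fix $m\in\mathcal C$ and a set $J_0$ with $|J_0|\le A$. Start from $J=J_0$ and repeat the following step for as long as possible:

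> Take the first monomial $w$ that has a variable outside $J$ and satisfies $h_w(K^J)>m-2$. Add all its variables to $J$.

Each choice depends only on the coordinates already in $J$. Let $w'\neq0$ be the part of the chosen exponent vector outside $J$, and let $|w'|\ge1$ be its sum. By Lemma 10, conditionally on the past, $w'\cdot\xi\ge\nu|w'|$ with probability at least $\rho$. In that case
$$h_w(K)=h_w(K^J)+w'\cdot(K-yH\mathbf 1)>m-2+\eta H|w'|\ge m.$$
So the probability that $M(K)\le m$ and the procedure makes at least $r$ steps is at most $(1-\rho)^r\le e^{-\rho r}$.

There are at most $(n+1)^A\le e^{\rho r/2}$ choices of $J_0$. The probability that this event occurs for some $J_0$ is at most $e^{-\rho r/2}$.

**Step 3: there is little cancellation.** Given $K$, the value $Q(z)$ is a polynomial in $U$ whose largest coefficient has absolute value $e^{gM(K)}$. Put $\tau=2(2n+2)^Be^{-g}$. Lemma 9 gives
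$$\mathbb P\big(|Q(z)|\le\tau e^{gM(K)}\big)\le3600\,n(n+1)\,e^{-g/B}.$$

**Step 4: a decoy has the same sign.** Suppose that $\mathcal G$ holds and that none of the exceptional events of Steps 1–3 occurs for any $m\in\mathcal C$. Take $m=\lceil M(K)\rceil$, and run the procedure with $J_0$ equal to the active set. It ends with $|J|\le A+rB\le\eta n$.

Let $z'$ equal $z$ on $J$ and $e^{gyH}$ elsewhere. Then $z'\in[1,e^a]^n$ and
$$\operatorname{lev}(z')\ge\frac{1-\eta}{1+\eta}\,y\ge y-2\eta=\lambda.$$
So $z'$ is a decoy, and $Q(z')\ge0$.

Monomials supported in $J$ take the same value at $z$ and $z'$. Any other monomial contains an inactive variable, so $h_w(K)\le M(K)-1$. Since the procedure has stopped, it also has $h_w(K^J)\le m-2<M(K)-1$. Its absolute value is therefore at most $2^Be^{g(M(K)-1)}$ at both points.

There are at most $(n+1)^B$ monomials, so
$$|Q(z)-Q(z')|\le\tau e^{gM(K)}<|Q(z)|.$$
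Together with $Q(z')\ge0$, this forces $Q(z)>0$. Thus $z$ does not win.

**Conclusion.** For every query,
$$\mathbb P(\mathcal G,\ z\text{ wins})\le(2HB+2)\big(e^{-j}+e^{-\rho r/2}\big)+3600\,n(n+1)e^{-g/B}.$$
The first term is $o(e^{-n^\alpha})$. There is a constant $c>0$ with $g/B\ge2c/(\beta\log n)$ for large $n$. Since $1/(\beta\log n)=\omega(\log n)$, the second term is $o(e^{-c/(\beta\log n)})$. Lemma 6 now gives the lower bound in Theorem 3(ii). $\square$

## D Proof of Proposition 4

For a unit vector $w$, let $h^*(w)=\log\mathbb E\,e^{aw\cdot f^*(y)}$, where $y$ is a negative whose source is uniform over all $n$ samples. This function is $a$-Lipschitz and bounded by $a$. Moreover,
$$1-1/n\le e^{h^*(f^*(x_i))}/Z_i(f^*)\le1+e^{2a}/n.$$

By the Arzelà–Ascoli theorem, the $a$-Lipschitz functions on the sphere that are bounded by $a$ have a finite $\eta$-net in the uniform norm. Its size does not depend on $n$. For each $h$ in the net, submit
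$$\frac1n\sum_i\Big(e^{-h(f(x_i))}Z_i+h(f(x_i))-1-\log s_{i+}\Big).$$
This loss is $1$-decomposable and at least $L$.

For the $h$ nearest to $h^*$ and large $n$, we have $|h(f^*(x_i))-\log Z_i(f^*)|\le2\eta$ for all $i$. By (4), the excess loss is at most $e^{2\eta}-1-2\eta$. This is below $\theta/\beta$ for small $\eta$. $\square$
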